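# Minimax Regret of Switching-Constrained Online Convex Optimization with Gradient Feedback: Two Gradients Beat One

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization, a gradient at the played point is normally as useful as the whole loss function. We show that this fails, by a polynomial factor, under a switching constraint. Consider $T$ rounds in dimension $n$, fewer than $K$ switches, and an oblivious adversary. With one gradient per round, the minimax regret is $\Theta(T/\sqrt K)$ whenever $KT\le n^3$. With two gradients per round, it is $\tilde\Theta(\sqrt T+\frac TK\sqrt{\min\{n,K\}})$ for all parameters, which is also the full-information rate. In dimension $T^{2/3}$, for example, regret $O(\sqrt T)$ requires $\Omega(T)$ switches with one gradient and only $\tilde O(T^{5/6})$ with two. We also prove that the gap eventually closes: once $K$ exceeds a fixed polynomial in $n\log T$, one gradient attains the full-information rate up to logarithms, including its dependence on the dimension.

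## 1 Introduction

In online convex optimization (OCO), a player repeatedly picks a point $x_t$ and pays $f_t(x_t)$ for a convex loss $f_t$. Gradient descent attains the optimal regret $\Theta(\sqrt T)$ while looking only at a subgradient of $f_t$ at $x_t$ [21]. The distinction between gradient feedback and full information is therefore usually ignored.

Now limit the player to fewer than $K$ changes of action. Chen, Yu, Lawrence and Karbasi [11] proved that the minimax regret against an adversary who sees $x_t$ is $\Theta(T/\sqrt K)$, attained by mini-batched gradient descent. There is no phase transition: the budget keeps mattering until $K$ is of order $T$. Against an oblivious adversary, randomization achieves $\tilde O(\sqrt T+\sqrt n\,T/K)$ [2], so the regret levels off near $K=\sqrt{nT}$.

The algorithms that beat mini-batching, however, evaluate past losses at points that were not played. Linearization does not remove this requirement, because linearized losses depend on the player's actions and are no longer oblivious. This paper asks when a gradient method can do as well as a player with full information.

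The action set $\mathcal D$ is the Euclidean unit ball of $\mathbb R^n$. Before the game, the adversary fixes convex losses $f_1,\dots,f_T$ and subgradient maps $g_t(x)\in\partial f_t(x)$ with $\|g_t(x)\|\le1$. The player may randomize, but must always satisfy $\sum_{t<T}\mathbb 1[x_{t+1}\ne x_t]<K$. Her regret is
$$\mathbb E\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal D}\sum_{t=1}^Tf_t(u).$$
We denote the minimax regret by

- $\mathcal R_1(T,K)$ if she observes $f_t(x_t)$ and $g_t(x_t)$;
- $\mathcal R_2(T,K)$ if she also observes $g_t$ at one more point of her choice;
- $\mathcal R_\infty(T,K)$ if she observes $f_t$ and $g_t$ in full.

Throughout, $1\le K\le T$ and $T\ge8$, logarithms are natural, and implied constants are absolute.

## 2 Related Work

Low-switching algorithms for prediction from experts go back to Kalai and Vempala [16] and Geulen et al. [14]. Altschuler and Talwar [3] established the phase transition for that problem.

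For oblivious OCO with an expected switching budget, Anava et al. [4] obtained regret $\tilde O(\sqrt{nT}+nT/K)$. Sherman and Koren [20] and Agarwal et al. [1] obtained $\tilde O(\sqrt T+nT/K)$ for smooth losses. The closest work is that of Agarwal et al. [2], who reached $O(\sqrt T+\sqrt n\,T\log T/K)$ by sampling from strongly log-concave densities. Mhaisen and Iosifidis [18] treat dynamic regret. All of these use full information. We know of no published upper bound on $\mathcal R_1$ or $\mathcal R_2$ better than $O(T/\sqrt K)$, and of no separation of $\mathcal R_1$ from $\mathcal R_\infty$.

For finite action sets, feedback is known to affect the price of switching [9, 10, 12, 13]. Our lower bound borrows from [10, 13] the idea of charging information to switches, and counts oracle bits as in Braun et al. [6]. Our algorithms use strongly log-concave weights as in [2], but play near their mean, as in [15]. Their jumps resemble optimistic gradient steps [19]. The discounting in Section 6 is a version of the increasing learning rate of Bubeck et al. [7].

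## 3 Contributions

Write
$$\Phi=\sqrt T+\frac TK\sqrt{\min\{n,K\}}.$$

**Theorem 1 (One gradient).**

(a) *For all $n,T,K$,*
$$\mathcal R_1(T,K)=\Omega\left(\min\left\{\frac T{\sqrt K},\ \frac{n^{3/2}\sqrt T}{K}\right\}\right).$$
*In particular, $\mathcal R_1(T,K)=\Theta(T/\sqrt K)$ whenever $KT\le n^3$.*

(b) *There is an absolute constant $C$ such that, if $K\ge(n\log T)^C$, then*
$$\Omega(\Phi)\le\mathcal R_1(T,K)\le O(\Phi\log^6T).$$

**Theorem 2 (Two gradients).** *For all $n,T,K$,*
$$\Omega(\Phi)\le\mathcal R_\infty(T,K)\le\mathcal R_2(T,K)\le O\left(\sqrt T+\frac TK\sqrt{\min\{n\log 2K,\,K\}}\right).$$

The upper bound in Theorem 1(a) is mini-batching [11]. Section 4 proves the lower bounds, and Section 5 proves the upper bound of Theorem 2. Section 6 gives the strategy for Theorem 1(b), which is analyzed in the Supplementary Material. Substitution gives the following separations.

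**Corollary 3.** *If $n=\lceil T^{2/3}\rceil$, then $\mathcal R_1=\Theta(T/\sqrt K)$ for every $K\le T$, whereas $\mathcal R_2=O(\sqrt T)$ once $K\ge T^{5/6}\sqrt{\log T}$. If $n=\lceil T^{3/5}\rceil$ and $K=\lfloor T^{4/5}\rfloor$, then $\mathcal R_1=\Theta(T^{3/5})$ and $\mathcal R_2=\tilde\Theta(T^{1/2})$.*

Thus a second gradient can create a phase transition in a game that has none.

The upper bounds use no function values, and they hold on every convex body inside the unit ball. We do not address running time. The losses in the lower bounds are piecewise linear. When $K>n$, the rate of $\mathcal R_1$ between the two regimes of Theorem 1 remains open.

## 4 Lower Bound

Both adversaries below are random, so we may assume that the player is deterministic. Rounds left over after dividing time into blocks receive the zero loss. We use the classical bound $\mathcal R_\infty=\Omega(\sqrt T)$ freely.

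### 4.1 Full information

The following is a coordinatewise version of the standard block construction [3, 14, 20], included for completeness.

**Proposition 4.** $\mathcal R_\infty(T,K)=\Omega(\Phi)$.

*Proof.* Let $m=\min\{n,K\}$, $r=1/\sqrt m$, $h=\lceil18K^2/m^2\rceil$ and $N=mh\le19K^2/m$. If $N>T$, then $\Phi=O(\sqrt T)$ and we are done.

Otherwise, use $N$ blocks of length $\tau=\lfloor T/N\rfloor$, with $h$ blocks for each coordinate $i\le m$. The loss in such a block is $|x_i-r\sigma|-r$, where $\sigma$ is a fresh random sign. On $[-r,r]^m$ this equals $-\sigma x_i$. By Khintchine's inequality, the best point of this cube has expected total loss at most $-\tau rm\sqrt{h/2}\le-3\tau rK$.

Let $\bar x_i$ be coordinate $i$ of the player's first action in a block, clipped to $[-r,r]$. Her loss in the block is at least $-\tau\sigma\bar x_i$ if she does not switch inside it, and at least $-\tau\sigma\bar x_i-2\tau r$ in any case. Since $\mathbb E\sigma\bar x_i=0$, her expected total loss is at least $-2\tau rK$. The regret is therefore at least $\tau rK\ge T\sqrt m/(38K)$. ∎

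### 4.2 One gradient

An adversary can force about $m$ mistakes by hiding one sign in each of $m$ coordinates. We want $km$ mistakes, so we reuse the coordinates for $k$ phases and move the target slightly in each phase. The difficulty is that one comparator must fit all the phases.

We therefore add $k$ coordinates and tilt each loss along them, so that at the comparator the tilt cancels all later movement of the target. These tilts reveal the future to a player with full information. But they occupy only $k$ coordinates, so noise of unit norm can hide them from a player who sees one gradient.

**Construction.** By Proposition 4, it suffices to prove Theorem 1(a) when $n\le K\le\min\{cn^{3/2},T/17\}$, for a small absolute constant $c$. In particular, $n$ is large. Put
$$h=\lfloor n/96\rfloor,\qquad m=48h,\qquad k=\lceil16K/h\rceil,\qquad N=kh,$$
$$\rho=\frac1{\sqrt{mk}},\qquad v=\min\left\{1,\frac{m}{\sqrt{528kT}}\right\}.$$
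Then $16K\le N\le17K$, $k\le m$ and $k+m\le n$. We write $x=(a,b)\in\mathbb R^k\times\mathbb R^m$ and ignore the other coordinates. We allow radius 3 and Lipschitz constant 3; rescaling divides the regret by 9.

Draw uniform $M\in\{\pm1\}^{m\times k}$ and $\sigma\in\{\pm1\}^k$. For $p\le k$ and $i\le m$, define the residual
$$r_{p,i}(a,b)=b_i-\rho\sum_{q\le p}M_{iq}\sigma_q-\frac1{\sqrt m}\sum_{q>p}M_{iq}a_q .$$
Every residual vanishes at $(\sigma/\sqrt k,\ \rho M\sigma)$.

There are $k$ phases, each consisting of $h$ blocks of length $\tau=\lfloor T/N\rfloor$. Each block draws a uniform row $i$. In round $t$ of a block in phase $p$, the loss is
$$f_t(a,b)=v\,|r_{p,i}(a,b)|+\frac{\langle\xi_t,a\rangle}{\sqrt k}+\zeta_t .$$
Here $\zeta_t$ is standard normal, and each coordinate of $\xi_t$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. All draws are independent. Subgradients use the convention $\operatorname{sign}(0)=1$ and have norm at most $\sqrt2+1$.

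Let $Z_p$ consist of $\sigma_p$, followed by the rows and feedback of phase $p$ in chronological order. Let $Z=(Z_1,\dots,Z_k)$.

**Lemma 5 (Little information leaks).** $I(M;Z)\le mk/24$.

*Proof.* Let $\chi_t=\operatorname{sign}r_{p,i}(x_t)$. The feedback in round $t$ is equivalent to the coefficients of the affine function $v\chi_tr_{p,i}+\langle\xi_t,a\rangle/\sqrt k+\zeta_t$.

Apply the chain rule. Each item contributes at most the expected KL divergence of its law, given $M$ and the past, from any reference law that depends only on the past. The rows and the signs $\sigma_p$ contribute nothing. Three kinds of item remain.

*The coefficients of $b$.* Given the row, these reveal only $\chi_t$. Unless $t$ starts a block or $x_t\ne x_{t-1}$, we have $\chi_t=\chi_{t-1}$. Both conditions are determined by the past. The total contribution is thus at most $(N+K)\log2\le N=mk/48$.

*The coefficient of $a_q$.* For $q\le p$ this is independent noise. For $q>p$, after multiplication by $\sqrt k$, it is $\xi_{t,q}\pm\eta$ with $\eta=v\sqrt{k/m}$. Let $\varphi_\pm$ be the two possible densities, and use their average as the reference. Bounding KL divergence by $\chi^2$ divergence gives
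$$\frac12\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}\le\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le(2\eta)^2\int_{-1}^1\Big(\frac{d}{dx}\cos\frac{\pi x}2\Big)^2dx=\pi^2\eta^2 .$$

*The constant coefficient.* With a standard normal reference, this contributes at most
$$\tfrac12v^2\rho^2\,\mathbb E\Big(\sum_{q\le p}M_{iq}\sigma_q\Big)^2\le \frac{v^2}{2m}.$$

Over all rounds, the last two kinds contribute at most $11v^2k^2T/m\le mk/48$. ∎

Call a block *missed* if its residual has absolute value at least $\rho$ at the player's first action in that block.

**Lemma 6 (Many blocks are missed).** *The expected number of missed blocks is at least $N/8$.*

*Proof.* Write $M_p$ for column $p$ of $M$. Fix $p$ and generate $M$ and $Z_{<p}$. Then run phase $p$ twice from this state, once with $\sigma_p=1$ and once with $\sigma_p=-1$, using independent rows and noise. Call the transcripts $Z^+$ and $Z^-$.

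They are conditionally independent given $(M,Z_{<p})$. In the real game, $\sigma_p$ is uniform and independent of $(M,Z_{<p})$. Hence
$$I(M;Z^+,Z^-\mid Z_{<p})\le I(M;Z^+\mid Z_{<p})+I(M;Z^-\mid Z_{<p})=2I(M;Z_p\mid Z_{<p}).$$
It follows that
$$I_p:=I(M_p;Z_{<p},Z^+,Z^-\mid M_{>p})\le I(M_p;Z\mid M_{>p})+2I(M;Z_p\mid Z_{<p}).$$
Sum over $p$, applying the chain rule backward over columns in the first term and forward over phases in the second. Lemma 5 gives
$$\sum_pI_p\le3I(M;Z)\le mk/8.\tag{1}$$

We next show that accurate play in both runs determines $M_p$. Choose a uniform block index within the phase, and let $(a^\pm,b^\pm)$ be the first actions of that block in the two runs. Estimate $M_{ip}$ by the sign of
$$b_i^+-b_i^--\frac1{\sqrt m}\sum_{q>p}M_{iq}(a_q^+-a_q^-)=2\rho M_{ip}+r^+_{p,i}(a^+,b^+)-r^-_{p,i}(a^-,b^-),$$
where $r^\pm$ are the residuals of the two runs. The left side is computable from $M_{>p}$ and the transcripts. The estimate is correct unless one of the two residuals has absolute value at least $\rho$.

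Let $e_p$ be the error probability averaged over $i$, and let $\pi_p$ be the expected fraction of missed blocks in phase $p$ of the real game. A block's row is uniform and independent of $M$, $\sigma$ and the block's first action. Therefore $e_p\le2\pi_p$.

The entries of $M$ are independent, so the inequalities of Fano, Pinsker and Jensen give $I_p\ge2m(\frac12-e_p)^2$. By (1), the average of $e_p$ is at least $1/4$. The average of $\pi_p$ is thus at least $1/8$. ∎

*Proof of Theorem 1(a).* The noise terms have mean zero for the player, and for any comparator depending only on $M$ and $\sigma$. In expectation, at least $N/8-K\ge N/16$ missed blocks contain no switch after their first round. The player's expected loss is therefore at least $v\rho\tau N/16$.

Let $b^*=\rho M\sigma$, and let $\bar b$ be its projection onto the ball of radius 2. The comparator $(\sigma/\sqrt k,\bar b)$ is feasible and has residuals $\bar b_i-b_i^*$. The variable $\|b^*\|^2$ has mean 1 and variance at most $2/m$. Since $(r-2)_+\le(r^2-1)^2/36$ for $r\ge0$, we get $\mathbb E\|\bar b-b^*\|\le1/(18m)$. The comparator's expected loss per round is thus at most $v/(18m^{3/2})\le v\rho/32$.

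The regret is at least $v\rho\tau N/32\ge v\rho T/64$. Finally, $\rho=\Theta(1/\sqrt K)$ and $v=\Theta(\min\{1,\sqrt{n^3/(KT)}\})$. ∎

## 5 Upper Bound

### 5.1 Log-concave weights

Fix $\beta>0$ and $\gamma\ge1$. Let $P_0$ be the distribution on $\mathcal D$ with density proportional to $e^{-\gamma\|x\|^2/2}$. Both algorithms maintain a *potential*, meaning a convex Lipschitz function $L$ with $\int e^{-L}dP_0=1$. Initially $L=0$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $e^{-L}P_0$. The Brascamp–Lieb inequality [5] gives $\Sigma\preceq I/\gamma$. In *local coordinates*, we write $x=\mu+\Sigma^{1/2}y$ and multiply every loss by $\beta$, keeping the names $f_t$ and $g_t$. Then
$$\|g_t\|\le\alpha:=\beta/\sqrt\gamma,$$
and a sample $Y$ from $e^{-L}P_0$ is log-concave with mean zero and identity covariance.

We use two published facts about such vectors. First, for unit $w$ and $t\ge0$ [17],
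$$\Pr(|\langle w,Y\rangle|\ge t)\le e^{1-t}.\tag{2}$$
Second, every polynomial $Q$ of degree at most two satisfies $(\mathbb EQ(Y)^2)^{1/2}=O(\mathbb E|Q(Y)|)$ [8]. For centered $Q$ we have $\mathbb EQ_+=\frac12\mathbb E|Q|$. Together with Cauchy–Schwarz, this gives an absolute $c_0\in(0,1)$ such that
$$\mathbb E\langle w,Y\rangle_+\ge c_0\|w\|,\qquad\Pr\big(Q(Y)\ge\mathbb EQ(Y)\big)\ge c_0.\tag{3}$$
The first inequality bounds the support function of $\mathcal D$ from below, so every $y$ with $\|y\|\le c_0$ is a legal action.

For a function $\ell$, let $\operatorname{mix}(\ell)=-\log\mathbb Ee^{-\ell(Y)}$. If $\ell$ is convex and Lipschitz, then $L+\ell-\operatorname{mix}(\ell)$ is again a potential.

**Lemma 7.**

(a) *If $\ell(y)=\langle W,y\rangle+\psi(y)$ with $\|W\|\le\frac14$ and $\psi\ge0$, then*
$$\operatorname{mix}(\ell)\ge-11\|W\|^2+\tfrac14\mathbb E\min\{\psi(Y),1\}.$$

(b) *If $L$ is $\Lambda$-Lipschitz in the original coordinates and $0<r\le1$, then*
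$$-\min L\le\gamma/2+n\log(1/r)+2r\Lambda .$$

(c) *If $u\in\mathcal D$ has local coordinates $y$, then*
$$\|y\|\le L(u)-\min L+\gamma/2+6n .$$

*Proof.* (a) By (2), $\mathbb E|\langle w,Y\rangle|^j\le e\,j!$ for unit $w$. Expanding the exponential gives $\mathbb Ee^{-2\langle W,Y\rangle}\le1+8e\|W\|^2$. Also $e^{-2\psi}\le1-\frac12\min\{\psi,1\}$. Apply Cauchy–Schwarz.

(b) Let $u$ minimize $L$. The set $(1-r)u+r\mathcal D$ has $P_0$-measure at least $r^ne^{-\gamma/2}$, and $L\le L(u)+2r\Lambda$ on it. Now use $\int e^{-L}dP_0=1$.

(c) Let $\varphi$ be the density of $Y$, and put $D=L(u)-\min L+\gamma/2$. Then $\varphi(y)\ge e^{-D}\sup\varphi$. By log-concavity, $\varphi((x+y)/2)\ge e^{-D/2}\varphi(x)$ for all $x$.

Assume $y\ne0$. The half-space $A=\{x:\langle x,y\rangle\ge-2\|y\|\}$ has probability at least $3/4$, so $(A+y)/2$ has probability at least $\frac342^{-n}e^{-D/2}$. By (2), this probability is at most $e^{2-\|y\|/2}$. Take logarithms. ∎

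Finally, define the Bregman gap
$$B_t(y,o)=f_t(y)-f_t(o)-\langle g_t(o),y-o\rangle\ge0 .$$
Applying the subgradient inequality at a point $z$, and then at $o$, gives
$$B_t(y,o)\ge\langle g_t(z)-g_t(o),\,y-z\rangle.\tag{4}$$

### 5.2 Two gradients

A single jump at a random time recovers the cost of mini-batching, unless the losses bend between the two points. If they do bend, (4) supplies a penalty on comparators that pays for the failed jump.

*Proof of Theorem 2.* By Proposition 4 and mini-batching, it remains to prove the bound $O(\sqrt T+\frac TK\sqrt{n\log2K})$ for $K\ge2$. Use $N=\lfloor K/2\rfloor$ epochs of length $\tau=\lceil T/N\rceil$, padding with zero losses. Set $\gamma=n\log2K+N/\tau$, and choose $\beta$ so that $\alpha\tau=c_0/112$.

In each epoch, the player works in local coordinates and draws a uniform round $s$. She plays $0$ through round $s$, and then plays $d=-22\tau g_s(0)$. This is legal because $\|d\|\le c_0$. Her extra query is always at $0$. At the end of the epoch she computes
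$$G=\sum_tg_t(0),\qquad\Delta=\sum_{t>s}\big(g_t(d)-g_t(0)\big),\qquad\ell(y)=\langle G,y\rangle+\langle\Delta,y-d\rangle_+ ,$$
and sets $L^+=L+\ell-\operatorname{mix}(\ell)$. She switches at most $2N-1<K$ times.

Condition on the start of the epoch, and let $F$ be the sum of its losses. By (4), $\ell\le F-F(0)$. By convexity, the player's expected loss minus $F(0)$ is at most
$$\begin{aligned}\mathbb E\sum_{t>s}\langle g_t(d),d\rangle&=-22\sum_{s<t}\langle g_s(0),g_t(0)\rangle+\mathbb E\langle\Delta,d\rangle\\&\le-11\|G\|^2+11\tau\alpha^2+\mathbb E\|\Delta\|\|d\|.\end{aligned}$$

We have $\|\Delta\|\le2\alpha\tau$ and $\|d\|\le22\alpha\tau$. Since $\min\{a,1\}\ge a-a^2$, inequality (3) gives
$$\mathbb E_Y\min\{\langle\Delta,Y-d\rangle_+,1\}\ge\|\Delta\|\big(c_0-\|\Delta\|-\|d\|\big)\ge4\|\Delta\|\|d\|.$$
Lemma 7(a) now yields $\operatorname{mix}(\ell)\ge-11\|G\|^2+\|\Delta\|\|d\|$. The expected scaled regret of the epoch against a fixed $u$ is therefore at most $\mathbb E[L(u)-L^+(u)]+11\tau\alpha^2$.

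The final potential is $3\beta N\tau$-Lipschitz. Telescoping and applying Lemma 7(b) with $r=1/N$ bounds the total scaled regret by $2\gamma+11N\tau\alpha^2$. Dividing by $\beta=\alpha\sqrt\gamma$ gives
$$O\big(\tau\sqrt\gamma+N/\sqrt\gamma\big)=O\big(\tau\sqrt{n\log2K}+\sqrt T\big).\qquad∎$$

## 6 Optimal Rate with One Gradient

With one gradient, the player cannot observe $\Delta$. She can toss a coin to decide whether to j## 6.1 Strategy

(The player tosses a coin to decide whether to jump, which gives an unbiased but noisy estimate of $\Delta$. The strategy below makes that noise small enough to recover a convex penalty.)

**Parameters.** Let $\lambda=C_1\log T$, where $C_1$ is a large absolute constant. All comparisons between powers of $\lambda$ below hold once $C_1$ is large enough.

Replace $K$ by $\min\{K,\lceil\sqrt{nT}\rceil\}$, which changes $\Phi$ by at most a constant factor. Choose powers of two
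$$\tau=2^J\in[16T/K,\,32T/K),\qquad\delta\in\big(\tfrac12n^{-3}\lambda^{-13},\,n^{-3}\lambda^{-13}\big],$$
and set
$$\gamma=n,\qquad\alpha=\lambda^{-5}/\tau,\qquad\beta=\alpha\sqrt n,\qquad\varepsilon=12\lambda\sqrt{n\delta}.$$
The new $K$ is at least the square root of the old one. Taking $C$ large in Theorem 1(b), we may therefore assume $K\ge\lambda n\delta^{-8}$. Since $\tau\ge K/n$, we have $\delta^2\tau\ge1$. Also $J+1\le\lambda$ and $\varepsilon n\lambda\le\lambda^{-4}$.

Time is divided into epochs of length $\tau$, with zero padding. Epochs are grouped into *phases*. During a phase, $L$ and the local coordinates stay fixed. The player maintains a vector $W$ and scalars $\hat V,\hat C$, all zero when the phase begins.

**An epoch.** The *anchor* is $o=-24W$, evaluated at the start of the epoch. For a dyadic interval $I$ of the epoch, define
$$G_I=\sum_{t\in I}g_t(o),\qquad V_j=\sum_{|I|=2^j}\|G_I\|^2,\qquad V=\sum_{j=0}^JV_j .$$
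Let $G$ be the sum over the whole epoch. These quantities are determined by the anchor and the losses, whether or not the player sees them.

With probability $1/2$, she plays $o$ throughout, adds $2G$ to $W$, and adds $2V$ to $\hat V$. Otherwise she does the following.

1. Draw a dyadic interval $I$ of length $2^j\ge2$ with probability $q_I=|I|/(J\tau)$. Let $I'$ and $I''$ be its first and second halves. Play $o$ outside $I''$.
2. After $I'$, compute $d=-208(J-j+1)G_{I'}/q_I$.
3. If $\|G_{I'}\|\le\delta$, treat $I''$ as a single *piece*. Otherwise, split it into pieces of length $\min\{|I''|,\delta^2\tau\}$ and call the epoch *refined*.
4. For each piece $s$, put $d_s=d$ and $z_s=o+d$, and draw a fresh sign $\epsilon_s$. Play $z_s$ if $\epsilon_s=1$, and $o$ otherwise. Let $H_s$ be the sum of the gradients observed on the piece. Add $\epsilon_s\langle H_s,d_s\rangle$ to $\hat C$.

**End of a phase.** A phase ends after the first epoch at which
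$$U:=\|W\|^2+\hat V+\hat C_+\ge\lambda^{-4}.$$
For each piece $s$ of the phase, let
$$a_s=2\lambda^2\|d_s\|,\qquad\theta_s(y)=a_s+\langle\lambda d_s+a_sz_s,\,y\rangle .$$
Define
$$S=\{y':\|y'\|\le\lambda\sqrt n,\ \ 0\le\theta_s(y')\le1\text{ for all }s\},$$
$$\psi(y)=\max_{y'\in S}\Big(\sum_s\epsilon_s\theta_s(y')\langle H_s,y-z_s\rangle\Big)_+,\qquad\ell(y)=\langle W,y\rangle+\psi(y).$$
The function $\ell$ is convex. The next potential is
$$L^+=\frac{\tilde L}{1+\varepsilon}+\log\int e^{-\tilde L/(1+\varepsilon)}dP_0,\qquad\text{where }\tilde L=L+\ell-\operatorname{mix}(\ell).$$

**Fallback.** After $\lceil\delta^2K/8\rceil$ refined epochs, the player finishes the game with gradient descent on $\lfloor K/4\rfloor$ mini-batches. The fallback, or the end of the game, also ends the current phase.

**Proof Overview.** The jumps earn negative regret proportional to $V$, apart from a curvature cost recorded in $\hat C$. The penalty $\psi$ pays for $\hat C$. Maximizing over $y'$ makes it convex, at the price of a small error that grows with the comparator's distance. Discounting the potential pays for this error. Refinement uses extra switches only when $V$ is large, so the negative regret also pays for the fallback.

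## 7 Conclusion

Under a switching constraint, gradient feedback is polynomially weaker than full information, and one additional gradient per round removes the difference up to a factor $\sqrt{\log 2K}$. With a single gradient, mini-batching is optimal for $KT\le n^3$, and the full-information rate returns, up to logarithms, for $K\ge(n\log T)^C$. Our exponent $C$ is large. Locating the transition between these regimes is the main remaining question.

# Supplementary Material

## A Analysis of the One-Gradient Strategy

Fix a comparator $u$ and condition on the start of a phase. Let $y$ be the local coordinates of $u$. Whether an epoch belongs to the phase is known before that epoch starts, so conditional expectations may be summed over its epochs. In particular, $\mathbb E\sum V=\mathbb E\hat V$.

We first record some size bounds. In each epoch,
$$\|G\|\le\lambda^{-5},\qquad V\le2\lambda^{-10},\qquad\|d\|\le104J^2\alpha\tau\le104\lambda^{-3}.$$
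The stopping rule gives $\|o\|,\|z_s\|\le25\lambda^{-2}$, so every action is legal. At the end of the phase,
$$\|W\|\le2\lambda^{-2},\qquad\hat V\le2\lambda^{-4},\qquad\hat C\le2\lambda^{-4}.\tag{5}$$
Moreover, $a_s\le\frac12$, and the slope of $\theta_s$ has norm at most $a_s/\lambda$. In particular, $0\in S$.

In the original coordinates, each round adds at most $3\beta$ to the Lipschitz constant of $L$, and there are at most $2T$ rounds after padding. Lemma 7(b) with $r=1/T$, together with Lemma 7(c), gives
$$\|y\|+1\le L(u)+n\lambda.\tag{6}$$

**Lemma 8 (The penalty pays for curvature).** $\operatorname{mix}(\ell)\ge2\hat C_+-11\|W\|^2$.

*Proof.* Fix the data of the phase, and consider the quadratic polynomial
$$Q(Y)=\sum_s\epsilon_s\theta_s(Y)\langle H_s,Y-z_s\rangle .$$
Isotropy gives $\mathbb E[\theta_s(Y)(Y-z_s)]=\lambda d_s$, so $\mathbb EQ(Y)=\lambda\hat C$. By Markov's inequality and (2),
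$$\Pr(Y\notin S)\le\lambda^{-2}+2Te^{1-\lambda}\le c_0/2 .$$
On $S$ we have $\psi\ge Q_+$. Hence (3) and (5) give $\mathbb E\min\{\psi(Y),1\}\ge c_0\lambda\hat C_+/2\ge8\hat C_+$. Apply Lemma 7(a). ∎

Let $B$ be the sum of $B_t(y,o)$ over the rounds of the phase, each taken with its own anchor.

**Lemma 9 (The penalty is almost valid).** $\mathbb E\psi(y)\le\mathbb EB+\varepsilon(\|y\|+1)$.

*Proof.* Let $G_s$ be the sum of the anchor gradients on piece $s$. Then $H_s=G_s$ when $\epsilon_s=-1$. For $y'\in S$, the sum defining $\psi(y)$ therefore equals
$$\sum_{s:\epsilon_s=1}\theta_s(y')\langle H_s-G_s,y-z_s\rangle+\sum_s\epsilon_s\theta_s(y')\langle G_s,y-z_s\rangle .$$
The first sum is at most $B$, by (4) and because the pieces are disjoint.

Let $\vartheta_s\in\mathbb R^{n+1}$ be the coefficient vector of $\theta_s$, so that $\|\vartheta_s\|\le4\lambda^2\|d_s\|$. Uniformly over $S$, the second sum is at most
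$$\mathcal E=2\lambda\sqrt n\,\Big\|\sum_s\epsilon_s\langle G_s,y-z_s\rangle\vartheta_s\Big\| .$$
The losses are oblivious, so the vector multiplying $\epsilon_s$ is determined before that sign is drawn. Orthogonality of martingale differences gives
$$\mathbb E\mathcal E^2\le64n\lambda^6(\|y\|+1)^2\,\mathbb E\sum_s\|d_s\|^2\|G_s\|^2.\tag{7}$$

Consider one epoch. For each possible $I$,
$$\tfrac12q_I\|d\|^2\le104J\|d\|\|G_{I'}\|\le\|G_{I'}\| .$$
Thus $I$ contributes at most $\|G_{I'}\|\sum_{s\subseteq I''}\|G_s\|^2$ to the last expectation in (7). There are two cases.

- If $\|G_{I'}\|\le\delta$, the contribution is at most $\delta\|G_{I''}\|^2$.
- Otherwise, refinement gives $\sum_s\|G_s\|^2\le\delta^2(\alpha\tau)^2\le\delta^2$, and the contribution is at most $\delta\|G_{I'}\|^2$.

The epoch thus contributes at most $\delta V$. By (5), the phase contributes at most $\delta\,\mathbb E\hat V\le2\delta\lambda^{-4}$. Substituting in (7) gives $\mathbb E\mathcal E\le12\lambda\sqrt{n\delta}\,(\|y\|+1)$. ∎

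**Lemma 10 (Regret of a phase).** *Let $\nu$ be the number of rounds in the phase. Its expected scaled regret against $u$ is at most*
$$\mathbb E\Big[(1+\varepsilon)\big(L(u)-L^+(u)\big)+\lambda^{-4}-U-\hat V+26\lambda\alpha^2\nu\Big].$$

*Proof.* By convexity, the regret of one epoch is at most
$$\langle G,o-y\rangle-\sum_tB_t(y,o)+\sum_{s:\epsilon_s=1}\langle H_s,d_s\rangle .$$
The last sum equals the increment of $\hat C$ plus $\sum_{s:\epsilon_s=-1}\langle G_s,d_s\rangle$. The conditional mean of the latter is
$$\begin{aligned}-52\sum_I(J-j+1)\langle G_{I'},G_{I''}\rangle&=-26\sum_{j=1}^J(J-j+1)(V_j-V_{j-1})\\&=-26V+26(J+1)V_0\\&\le-26V+26\lambda\alpha^2\tau .\end{aligned}$$

Let $\hat G$ be the increment of $W$. Its conditional mean is $G$, and its conditional second moment is $2\|G\|^2\le2V$. Since $o=-24W$ at the start of each epoch, summing over the phase gives the identity
$$\sum\langle\hat G,o\rangle=-12\|W\|^2+12\sum\|\hat G\|^2 .$$
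The expected regret of the phase is therefore at most
$$\mathbb E\big[\hat C-12\|W\|^2-2\hat V-\langle W,y\rangle-B+26\lambda\alpha^2\nu\big].$$
By Lemmas 8 and 9 and inequality (6), this is at most
$$\mathbb E\big[\operatorname{mix}(\ell)-\ell(y)-U-\hat V+26\lambda\alpha^2\nu\big]+\varepsilon L(u)+\varepsilon n\lambda .$$

The logarithm in the definition of $L^+$ is nonpositive by Jensen's inequality. Hence
$$\operatorname{mix}(\ell)-\ell(y)=L(u)-\tilde L(u)\le L(u)-(1+\varepsilon)L^+(u).$$
Use $\varepsilon n\lambda\le\lambda^{-4}$ to finish. ∎

*Proof of Theorem 1(b).* The lower bound is Proposition 4.

For the upper bound, we first count switches. Each of the at most $K/16+1$ epochs uses at most three, plus at most $\delta^{-2}$ more if it is refined. The ordinary switches, the additional switches and the fallback each account for at most $K/4$. The budget is therefore always respected.

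Now sum Lemma 10 over the phases. Every phase except the last has $U\ge\lambda^{-4}$, and the final potential satisfies $L(u)\ge-n\lambda$ by (6). Let $V_{\rm tot}$ be the sum of $V$ over all epochs before the fallback. The expected scaled regret before the fallback is at most
$$2n\lambda+1+52\lambda\alpha^2T-\mathbb EV_{\rm tot}.$$

Every refined epoch has $V>\delta^2$. The fallback thus occurs only if $V_{\rm tot}\ge\delta^4K/8$. Its regret is always $O(T/\sqrt K)$, which becomes $O(\sqrt{nK})$ after multiplication by $\beta$. Since $K\ge\lambda n\delta^{-8}$, this is at most $\delta^4K/8$. The term $-\mathbb EV_{\rm tot}$ therefore pays for the fallback.

Dividing by $\beta=\sqrt n\,\lambda^{-5}/\tau$ bounds the regret by
$$O\big(\sqrt n\,\lambda^6\tau+K/\sqrt n\big)=O(\Phi\log^6T),$$
where we used $n\le K\le2\sqrt{nT}$. ∎
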